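# A Short Proof that W2GAN Recovers the Optimal Transport Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** W2GAN is an adversarial model whose discriminator computes the 2-Wasserstein distance. Leygonie et al. proved that, under ideal training, its generator travels along a $W_2$-geodesic and converges exponentially fast to the Monge map. We give a much shorter proof. The discriminator assigns a destination to each latent point, and one inequality between inner products shows that this assignment never changes during training. The only outside result needed is Kantorovich duality, and absolute continuity is not used. The same inequality also bounds the error accumulated over a run of inexact training.

## 1 Introduction

Among all ways of rearranging one distribution into another, optimal transport looks for the cheapest. For probability measures $\mu,\nu$ on $\mathbb R^m$ and the cost $c(x,y)=\frac12|x-y|^2$, a *Monge map* is a minimizer of

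$$\int c(x,T(x))\,d\mu(x)\qquad\text{subject to}\qquad T_\#\mu=\nu .$$

Leygonie, She, Almahairi, Rajeswar and Courville [7] proposed to compute this map with a generative adversarial network, W2GAN. Their main theoretical result [7, Propositions 1–4] concerns a perfect discriminator and ideal generator updates. In that regime the generated distribution stays on the $W_2$-geodesic from its initial value to the target. The generator $G_t$ converges exponentially fast to $T\circ G_0$, where $T$ is the Monge map between the two ends.

The difficulty is that each training step solves a new transport problem, and the solutions must be shown to fit together. Earlier arguments do this in the space of measures. We work on the latent space, where all the generators are defined at once. The transport problem at time $t$ assigns a destination $Y_t(z)$ to each latent point $z$, and the generator moves a fraction $\alpha$ of the way there. Since $Y_t$ and $Y_{t+1}$ are admissible for each other's problems, we can compare them directly, and we find that they are equal.

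Our contributions are as follows:

- We prove the theorem of [7] from this single comparison, with the exact rate $(1-\alpha)^t$. The proof uses no inverse maps, gluing of plans, cyclical monotonicity or uniqueness of geodesics.
- We drop the absolute continuity hypothesis. It is enough that the gradients in the update rule exist.
- As a by-product, we bound the distance from an inexactly trained generator to the Monge map, a question left open in [7, Appendix A.1]. The main proof does not depend on this part.

## 2 Related Work

The proof in [7] first places the iterates on a geodesic, using uniqueness and nesting of geodesics. It then obtains the rate by inverting Monge maps. Finally it identifies the generator through a lemma stating that the successive updates compose to a Monge map. Huang and Malik [6] study the same iteration as an Euler scheme for the gradient flow of $\frac12W_2^2$. They show that each step is an optimal transport and deduce that the laws lie on the geodesic.

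The shortest route we know through the existing literature is to quote Ambrosio, Gigli and Savaré [1, Lemma 7.2.1], by which the optimal plan from an interior point of a geodesic to an endpoint is unique. That lemma contains the whole difficulty. It is proved by gluing plans and analyzing equality in the triangle inequality. Alternatively, one can guess the optimal plan at time $t$ and certify it by convexity or cyclical monotonicity, in the manner of McCann [8]. Both routes must control all possible plans. Here we compare only two maps, each already known to be optimal for its own problem.

The ingredients are classical. Viewing optimal transport as a nearest-point projection in $L^2$ is due to Brenier [2], who also studied gradient flows of the squared distance to a set of rearrangements [3]. A step towards a nearest point makes that point the unique nearest one. This is a standard fact of approximation theory, associated with Stechkin [9] (see also [11]), and it also underlies the lemma of [1]. Lemma 1 below is the usual complementary slackness argument [4, 10]. Deriving stability from a quadratic optimality gap, as in Section 5.2, is also a familiar device [5]. What we add is the observation that the W2GAN iteration is exactly such a nearest-point iteration, so that these ideas apply with no further transport theory.

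## 3 Background

**Plans and duality.** Let $\mu,\nu$ have finite second moments. A *plan* is a probability measure on $\mathbb R^m\times\mathbb R^m$ with marginals $\mu$ and $\nu$. We keep the normalization of [7], in which the cost carries the factor $\frac12$. Kantorovich's theorem [10, Theorems 4.1 and 5.10] states that

$$W_2^2(\mu,\nu):=\min_{\pi\ \text{plan}}\int c\,d\pi\;=\;\sup_{\phi,\psi}\Big(\int\phi\,d\mu+\int\psi\,d\nu\Big),\tag{1}$$

and that the minimum is attained. The supremum runs over Borel functions $\phi,\psi:\mathbb R^m\to[-\infty,\infty)$, integrable for $\mu$ and $\nu$ respectively, with $\phi(x)+\psi(y)\le c(x,y)$ for all $x,y$. The first member $\phi$ of a maximizing pair is a *Kantorovich potential* for $(\mu,\nu)$.

**From a potential to the Monge map.** Write $\mathcal I$ for the identity. The following relation is taken as background in [7]. We include its short proof for completeness.[^1]

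**Lemma 1.** *Let $\phi$ be a Kantorovich potential for $(\mu,\nu)$ that is differentiable $\mu$-a.e., and put $T=\mathcal I-\nabla\phi$. Then $(\mathcal I,T)_\#\mu$ is the only optimal plan. In particular, $T$ is the $\mu$-a.e. unique Monge map, and its cost is $W_2^2(\mu,\nu)$.*

**Geodesics.** With $T$ as in Lemma 1, set

$$\mathcal G(\mu,\nu)=\big\{((1-s)\mathcal I+sT)_\#\mu\;:\;0\le s\le1\big\}.$$

As recalled in [7], this curve is the unique constant-speed $W_2$-geodesic from $\mu$ to $\nu$ [1, Theorem 7.2.2]. That fact explains the name and plays no part in the proofs.

[^1]: All proofs are in the Appendix. The complete proof of the main theorem is Section A.1.

## 4 W2GAN: The Ideal Training Sequence

Let $P_z$ be the latent distribution on $\mathbb R^d$ and $P_x$ the target on $\mathbb R^m$. At time $t\in\mathbb N$ the generator is a measurable map $G_t:\mathbb R^d\to\mathbb R^m$, written $G_{\theta_t}$ in [7], and its law is $\mu_t=(G_t)_\#P_z$. We assume that $\mu_0$ and $P_x$ have finite second moments and that the learning rate satisfies $0<\alpha\le1$. Training is *ideal* if, for every $t$:

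1. the discriminator $\phi_t$ is a Kantorovich potential for $(\mu_t,P_x)$, differentiable $\mu_t$-a.e.;
2. the generator follows the functional update rule $G_{t+1}=G_t-\alpha\,\nabla\phi_t\circ G_t$.

These are the hypotheses of [7, Section 5.2] without absolute continuity, and with three implicit conditions made explicit. The moments are needed for the $W_2$ theory, and differentiability for the update to be defined. The bound $\alpha\le1$ is forced by the conclusion $0\le f(1)\le1-\alpha$ of [7, Proposition 4].

## 5 Recovering the Monge Map on the Latent Space

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(P_z;\mathbb R^m)$. Equalities between maps hold almost everywhere. The generators that reproduce the target exactly form the set

$$S=\{Y\;:\;Y_\#P_z=P_x\}.$$

All elements of $S$ have the same law, hence the same norm. So for $Y,Y'\in S$,

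$$\langle Y,\,Y-Y'\rangle=\tfrac12\|Y-Y'\|^2.\tag{2}$$

Let $T_t=\mathcal I-\nabla\phi_t$ be the Monge map from $\mu_t$ to $P_x$, and write $T=T_0$. The *destination* at time $t$ is

$$Y_t=T_t\circ G_t .$$

### 5.1 The destination is constant in the ideal case

We begin with one step of training. It moves the generator towards a nearest point of $S$.

**Proposition 1.** *For every $t$, we have $Y_t\in S$, $\ \|G_t-Y_t\|=\sqrt2\,W_2(\mu_t,P_x)$, and*

$$\langle G_t,\,Y_t-Y\rangle\ge0\qquad\text{for all }Y\in S.\tag{3}$$

*Moreover $G_{t+1}=(1-\alpha)G_t+\alpha Y_t$, and so $\mu_{t+1}\in\mathcal G(\mu_t,P_x)$.*

Applying (3) at two consecutive times determines the entire training sequence.

**Theorem 1.** *Under ideal training, $Y_t=T\circ G_0$ for all $t$. With $f(t)=(1-\alpha)^t$ and $f(0)=1$:*

- *(a) $G_t=\big(f(t)\mathcal I+(1-f(t))T\big)\circ G_0$;*
- *(b) $\mu_t=\big(f(t)\mathcal I+(1-f(t))T\big)_\#\mu_0\in\mathcal G(\mu_0,P_x)$;*
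- *(c) $W_2(\mu_t,P_x)=f(t)\,W_2(\mu_0,P_x)$.*

*In particular, $G_t\to T\circ G_0$ exponentially fast, both almost everywhere and in $L^2(P_z)$.*

Proposition 1 contains Proposition 1 of [7]. Parts (b) and (c) give its Propositions 2 and 3, the latter with equality. Parts (a) and (b) give its Proposition 4, with $f$ identified.

### 5.2 Accumulated error in the inexact case

Now let $(G_t)$ be any sequence in $L^2(P_z;\mathbb R^m)$ such that each $(\mu_t,P_x)$ has a Kantorovich potential $\phi_t$ differentiable $\mu_t$-a.e. Define $T_t$ and $Y_t$ from these exact potentials, as before. The error made at step $t$ is

$$e_t=G_{t+1}-(1-\alpha)G_t-\alpha Y_t .$$

Suppose that the discriminator actually used has gradient uniformly within $\epsilon$ of $\nabla\phi_t$. Suppose also that the parametric update is within $\epsilon'$ of the resulting functional update in $L^2(P_z)$. Then $\|e_t\|\le\alpha\epsilon+\epsilon'$. Any two generators form a plan between their laws, so $\mu_{t+1}$ is within $(\alpha\epsilon+\epsilon')/\sqrt2$ of its ideal update in $W_2$. This recovers the one-step estimates of [7, Propositions 5–6 and Corollary 1].

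The next result controls a whole run, and it controls the generator itself as well as its law.

**Proposition 2.** *Let $n\ge1$ and $\eta>0$, and suppose that $\|e_t\|\le\alpha\eta$ for all $t<n$. Then*

$$\big\|G_n-\big(f(n)\mathcal I+(1-f(n))T\big)\circ G_0\big\|\le\eta\,(1+2\alpha n+2\ln n).$$

For $\eta\le\frac12$, stopping at $n=\lceil\alpha^{-1}\ln(1/\eta)\rceil$ therefore gives

$$\|G_n-T\circ G_0\|=O\Big(\eta\ln\frac1{\alpha\eta}\Big),$$

with a constant that depends only on $W_2(\mu_0,P_x)$.

*Remark.* The term $\alpha n$ cannot be removed. Let $P_z=P_x$ be the standard Gaussian on $\mathbb R^2$, and let $G_t$ be the rotation by the angle $t\beta$, where $\beta=\alpha\eta/\sqrt2$. Then $T_t=\mathcal I$ and $\|e_t\|\le\alpha\eta$. The deviation at time $n$ is $2\sqrt2\sin(n\beta/2)\ge\frac2\pi\alpha n\eta$ as long as $n\beta\le\pi$.

## 6 Conclusion

An ideal W2GAN generator moves in a straight line in $L^2(P_z)$ towards the nearest generator with the correct law. The geodesic property, the exponential rate and the recovery of the Monge map all follow from this. We have not determined whether the logarithm in Proposition 2 is necessary.

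## A Appendix

### A.1 Proofs for the ideal case

**Proof of Lemma 1.** Let $\pi$ be an optimal plan and $(\phi,\psi)$ a maximizing pair. The function $c(x,y)-\phi(x)-\psi(y)$ is nonnegative, and by (1) its $\pi$-integral is zero. Hence, for $\pi$-a.e. $(x,y)$, the point $x$ minimizes $c(\cdot,y)-\phi$, and this function is differentiable at $x$. Its gradient $x-y-\nabla\phi(x)$ must vanish, so $y=T(x)$ and $\pi=(\mathcal I,T)_\#\mu$. Every admissible map induces a plan of the same cost, which gives the last assertion. ∎

**Proof of Proposition 1.** Suppose that $G_t\in L^2$, as is the case for $t=0$. By Lemma 1, $Y_t\in S$ and $\frac12\|G_t-Y_t\|^2=W_2^2(\mu_t,P_x)$.

For $Y\in S$, the law of $(G_t,Y)$ is a plan between $\mu_t$ and $P_x$, so $\|G_t-Y_t\|^2\le\|G_t-Y\|^2$. Expanding both sides and using $\|Y_t\|=\|Y\|$ gives (3).

Since $\nabla\phi_t\circ G_t=G_t-Y_t$, the update rule reads

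$$G_{t+1}=(1-\alpha)G_t+\alpha Y_t=((1-\alpha)\mathcal I+\alpha T_t)\circ G_t .$$

Thus $\mu_{t+1}\in\mathcal G(\mu_t,P_x)$. Also $G_{t+1}\in L^2$, so the argument applies at every $t$. ∎

**Proof of Theorem 1.** Put $D=Y_t-Y_{t+1}$. By (3) at times $t$ and $t+1$, we have $\langle G_t,D\rangle\ge0$ and $\langle G_{t+1},D\rangle\le0$. Therefore, by (2),

$$0\;\ge\;\langle G_{t+1},D\rangle\;=\;(1-\alpha)\langle G_t,D\rangle+\alpha\langle Y_t,D\rangle\;\ge\;\tfrac\alpha2\|D\|^2 .$$

So $D=0$, and $Y_t=Y_0=T\circ G_0$ for all $t$. The update becomes $G_{t+1}-Y_0=(1-\alpha)(G_t-Y_0)$, whence

$$G_t-Y_0=f(t)\,(G_0-Y_0).$$

This is (a), and it gives the stated convergence. Taking laws gives (b). Taking norms gives (c), because $\|G_t-Y_0\|=\|G_t-Y_t\|=\sqrt2\,W_2(\mu_t,P_x)$. ∎

### A.2 Proof for the inexact case

**Proof of Proposition 2.** The proof of (3) did not use the update rule, so (3) still holds. Put $q=1-\alpha$, with $q^0=1$, and $\delta_t(Y)=\langle G_t,Y_t-Y\rangle\ge0$ for $Y\in S$. Let $t<n$. Using (3) at time $t+1$, then (2), and then $\frac12(a-2\eta)^2\ge0$ with $a=\|Y_t-Y\|$, we get

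$$\begin{aligned}
\delta_{t+1}(Y)&\ge\langle G_{t+1},Y_t-Y\rangle\\
&\ge q\,\delta_t(Y)+\tfrac\alpha2\|Y_t-Y\|^2-\alpha\eta\|Y_t-Y\|\\
&\ge q\,\delta_t(Y)+\alpha\eta\big(\|Y_t-Y\|-2\eta\big).
\end{aligned}$$

Fix $1\le k\le n$ and iterate this inequality over $t<k$ with $Y=Y_k$. Since $\delta_k(Y_k)=0$ and $\delta_0(Y_k)\ge0$,

$$\sum_{t<k}q^{k-1-t}\big(\|Y_t-Y_k\|-2\eta\big)\le0 .$$

Consequently the weighted average of past destinations,

$$A_k=\frac{\alpha}{1-q^k}\sum_{t<k}q^{k-1-t}\,Y_t,$$

whose weights sum to one, satisfies $\|Y_k-A_k\|\le2\eta$.

These averages obey

$$A_1=Y_0,\qquad A_{k+1}-A_k=\frac{\alpha}{1-q^{k+1}}\,(Y_k-A_k).$$

Since $q^j(1+j\alpha)\le(1-\alpha^2)^j\le1$, we have $\alpha/(1-q^j)\le\alpha+1/j$. Summing over $j=2,\dots,n$ yields

$$\|A_n-Y_0\|\le2\eta\,(\alpha n+\ln n).$$

Finally, unrolling the definition of $e_t$ gives

$$G_n-\big(q^nG_0+(1-q^n)Y_0\big)=(1-q^n)(A_n-Y_0)+\sum_{t<n}q^{n-1-t}e_t .$$

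The last sum has norm at most $\eta$, and the claim follows. ∎
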